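\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Sharp Product Inequality for Gaussian Double Suprema and Sequential Change-point Detection without Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many change-point statistics converge to the double supremum of a Gaussian field whose covariance is a known factor in time multiplied by an unknown factor in space. We prove that the double supremum is controlled by the two single suprema, with the best possible constant. If the covariance of $Z$ is the product of the covariances of $G$ and $H$, and $\zeta$ is standard normal, then
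\[
\big\|\sup|Z|\big\|_p\,\|\zeta\|_r\le\big\|\sup|G|\big\|_p\,\big\|\sup|H|\big\|_r,\qquad 0<r\le p<\infty .
\]
This is a sharp multiplicative form of Chevet's inequality. It contains the sharp Gaussian moment comparison of Lata\l a and Oleszkiewicz, and its proof is a short maximum principle on the space of matrices. We use it to calibrate the full Kolmogorov--Smirnov monitor for the generalized Beta AR model with exogenous variables. The threshold is a model-free constant times one number computed from the initial observations, with no resampling and no covariance matrix. The monitor has asymptotic size at most $\alpha$ and detects every change in the stationary law of the model. For the unweighted CUSUM chart at the usual levels, the constant is within $4\%$ of the smallest one that can be valid for all norms.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A CUSUM chart accumulates the deviations of new observations from the in-control behavior and signals when the sum crosses a threshold \cite{page}. Following \cite{chu} and \cite{horvath}, the threshold is chosen to bound the probability of any false alarm. When the whole distribution is monitored, the natural statistic is a supremum over both the time $s$ and the argument $x$ of the empirical cumulative distribution function (CDF). For dependent data, the limit of this double supremum depends on an unknown covariance function. Three ways of dealing with this are in use: resampling, discretization and projection.

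Resampling keeps the full statistic. Multiplier methods are developed in \cite{inoue} for retrospective tests and in \cite{kv} for close-end monitoring. In \cite{bht}, kernel detectors are calibrated by estimating a long-run covariance operator and simulating the limit. In each case a new Monte Carlo experiment is needed for every data set.

Discretization replaces the supremum over $x$ by a quadratic form in finitely many values of the CDF, as in \cite{holmes}. Liu and Andrews \cite{la} take this route for the generalized Beta AR model, expressly to avoid resampling the double supremum. Their goal is to detect a change whatever its source, but their power theorem requires the marginal CDF to move at one of the chosen points. Projection is used in \cite{zks}, together with self-normalization. It gives a pivotal limit, but without a further correction some directions are detected only at the fourth-root rate.

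The field in the double supremum has a special structure: its covariance is a product of a factor in $s$ and a factor in $x$. This suggests calibrating the two suprema separately. Write $M_G=\sup|G|$ and $\sigma_G^2=\sup\operatorname{Var}G$, and let $Z$ have the product of the covariances of $G$ and $H$. The classical result is the inequality of Chevet \cite{chevet}, in the form given by Gordon \cite{gordon}:
\begin{equation}
\label{eq:chevet}
\E M_Z\le\sigma_H\E M_G+\sigma_G\E M_H .
\end{equation}
Related comparison and chaining bounds appear in \cite{bednorz} and \cite{gs}, and the logarithmic tail of $M_Z$ is studied in \cite{kp}. These results do not give accurate thresholds. For instance, (\ref{eq:chevet}) is too large by a factor of two when $G$ and $H$ are single variables. Exact product bounds are available in two special cases. If both variances are constant, Slepian's lemma \cite{slepian} gives one for the Laplace transforms of one-sided suprema. If one of the suprema is an $L^p$ norm, Fubini's theorem gives one for $p$th moments. The Kolmogorov--Smirnov field belongs to neither case.

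In this work, we prove an exact product bound for all moments and all pairs of Gaussian processes. Its simplest instance is
\[
\E\sup_{s,x}Z(s,x)^2\le\E\sup_sG(s)^2\cdot\E\sup_xH(x)^2 .
\]
When $G$ is a single variable, the general bound says that $\|M_H\|_p/\|\zeta\|_p$ is nonincreasing in $p$. Lata\l a and Oleszkiewicz \cite{lo} derived this from their S-inequality. Our proof uses neither that inequality nor symmetrization.

In Section \ref{sec:model}, we describe the model, state the product inequality and turn it into a product rule for critical values. In Section \ref{sec:null}, we construct the monitor and bound its asymptotic size. In Section \ref{sec:power}, we study its power and delay. In Section \ref{sec:application}, we compute thresholds.

\section{The Model and the Product Inequality}
\label{sec:model}
\subsection{Model Specification}
In the generalized Beta AR model of \cite{la}, the conditional law of $X_t$ given $W_t$ and the past is $\text{Beta}(\tau\mu_t,\tau(1-\mu_t))$, where
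\begin{equation}
\label{eq:model}
\log\frac{\mu_t}{1-\mu_t}=\varphi_0+\sum_{i=1}^{l}\varphi_i\mathcal{A}(X_{t-i})+\sum_{j=0}^{l}\phi_jW_{t-j}.
\end{equation}
The link $\mathcal A$ is bounded. The exogenous process $\{W_t\}$ is Markov of order at most $l$, and we rescale it to take values in $[0,1]$. Put
\[
\bm Y_t=(X_t,W_t,X_{t-1},W_{t-1},\dots,X_{t-l},W_{t-l}).
\]

\begin{assumption}
\label{as:ergodic}
In the absence of a change, $\{\bm Y_t\}$ is a strictly stationary and uniformly ergodic Markov chain, and each coordinate of $\bm Y_t$ has a continuous distribution.
\end{assumption}

Section 2 of \cite{la} provides this under conditions on $\{W_t\}$, by showing that the whole state space is a small set. We use no other feature of (\ref{eq:model}).

We monitor a fixed subvector $\bm V_t\in[0,1]^d$ of $\bm Y_t$, such as $X_t$ or $\bm Y_t$ itself. Let $F_0$ be its CDF, and let $\hat F_{j:k}$ be the empirical CDF of $\bm V_j,\dots,\bm V_k$. Uniform ergodicity implies strong mixing at an exponential rate. Theorem 1 of \cite{bucher}, which requires continuous marginals and mixing coefficients $O(n^{-1-\epsilon})$ for some $\epsilon>0$, therefore gives the following.

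\begin{proposition}
\label{prop:bucher}
Under Assumption \ref{as:ergodic}, for every $R<\infty$, the process $m^{-1/2}\sum_{t\le ms}\{\bm 1(\bm V_t\le x)-F_0(x)\}$ converges weakly in $\ell^\infty([0,R]\times[0,1]^d)$ to a continuous centered Gaussian process $\B$ with
\[
\Cov(\B(s,x),\B(s',x'))=\min(s,s')\sum_{t\in\mathbb Z}\Cov(\bm 1(\bm V_0\le x),\bm 1(\bm V_t\le x')).
\]
\end{proposition}

\subsection{Properties of Gaussian Fields with Product Covariance}
In this subsection, Gaussian processes are centered, countably indexed, almost surely bounded and not identically zero. Their suprema then have finite moments of all orders. We write $\|U\|_p=(\E|U|^p)^{1/p}$. The variable $\zeta$ is standard normal with CDF $\Phi$.

\begin{theorem}
\label{thm:main}
Let $G$, $H$ and $Z$ be Gaussian processes with
\begin{equation}
\label{eq:product}
\E Z(s,x)Z(s',x')=\E G(s)G(s')\cdot\E H(x)H(x').
\end{equation}
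Then, for all $0<r\le p<\infty$,
\begin{equation}
\label{eq:main}
\|M_Z\|_p\le\|M_G\|_p\,\frac{\|M_H\|_r}{\|\zeta\|_r}.
\end{equation}
Equality holds for every $G$ when the covariance of $H$ has rank one.
\end{theorem}

Appendix 1 contains the proof.

\begin{remark}
The norm of a separable Banach space is a countable supremum of linear functionals. So (\ref{eq:main}) transfers every $L^p$ maximal inequality for a real Gaussian process to its version in any such space, with the same constant. The case $p=r=2$ says that the $\gamma$-radonifying norm of operators is submultiplicative under injective tensor products. By induction, $\|M\|_p/\|\zeta\|_p$ is submultiplicative over any number of factors.
\end{remark}

\begin{remark}
The bound is also accurate away from rank one. Let the index sets be finite, and let $n_G$ count the distinct variables $G(s)$ of maximal variance, up to sign. Bonferroni's inequalities give $P(M_G>y)\sim n_GP(\sigma_G|\zeta|>y)$ as $y\to\infty$, so $\E M_G^p\sim n_G\sigma_G^p\E|\zeta|^p$ as $p\to\infty$. Since $n_Z=n_Gn_H$ and $\sigma_Z=\sigma_G\sigma_H$, every such pair satisfies
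\[
\lim_{p\to\infty}\frac{\E M_Z^p\;\E|\zeta|^p}{\E M_G^p\;\E M_H^p}=1 .
\]
On the other hand, (\ref{eq:chevet}) remains the better bound for the mean when both $\E M_G/\sigma_G$ and $\E M_H/\sigma_H$ are large.
\end{remark}

Markov's inequality is too wasteful to turn (\ref{eq:main}) into a threshold. We use instead that a Gaussian supremum is distributed as a convex function of one normal variable. This follows from Ehrhard's inequality \cite{ehrhard}, and is exploited in a similar way in \cite{kwapien} and \cite{pv}.

\begin{definition}
For $0<\alpha<1/2$ and $p\ge1$, let $a=\Phi^{-1}(1-\alpha)$ and define
\[
\kappa_{\alpha,p}=\min_{\lambda\ge0}\big\|(1+\lambda(\zeta-a))_+\big\|_p,\qquad
c_\alpha(G)=\inf_{p\ge1}\frac{\|M_G\|_p}{\kappa_{\alpha,p}} .
\]
\end{definition}

\begin{lemma}
\label{lem:tail}
Every Gaussian process $G$ satisfies $P(M_G\ge\|M_G\|_p/\kappa_{\alpha,p})\le\alpha$. Hence $P(M_G>c_\alpha(G))\le\alpha$.
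\end{lemma}

The lemma is proved in Appendix 2. The critical values $c_\alpha$ obey an exact product rule.

\begin{theorem}
\label{thm:rule}
If (\ref{eq:product}) holds and $0<\alpha<1/2$, then $c_\alpha(Z)\,c_\alpha(\zeta)\le c_\alpha(G)\,c_\alpha(H)$. In particular,
\[
P\Big(M_Z>\frac{c_\alpha(G)\,c_\alpha(H)}{\Phi^{-1}(1-\alpha/2)}\Big)\le\alpha .
\]
\end{theorem}
\begin{proof}
For $1\le r\le p$, Theorem \ref{thm:main} gives
\[
c_\alpha(Z)\,c_\alpha(\zeta)\le\frac{\|M_Z\|_p}{\kappa_{\alpha,p}}\frac{\|\zeta\|_r}{\kappa_{\alpha,r}}\le\frac{\|M_G\|_p}{\kappa_{\alpha,p}}\frac{\|M_H\|_r}{\kappa_{\alpha,r}} .
\]
For $r>p$, the inequality between the outer terms follows by exchanging $G$ and $H$. Take the infimum over $p$ and $r$. The second claim follows from Lemma \ref{lem:tail}, which also gives $c_\alpha(\zeta)\ge\Phi^{-1}(1-\alpha/2)$.
\end{proof}

\begin{remark}
The number $c_\alpha(G)$ is an upper bound for the $(1-\alpha)$ quantile of $M_G$, and the two are close in the examples of Section \ref{sec:application}. We have not proved the product rule with the exact quantiles in place of $c_\alpha$.
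\end{remark}

\section{Change-point Detection without Resampling and Its Size under the Null Hypothesis}
\label{sec:null}
In this section, we define the detector and its scale estimator, and then bound the probability of a false alarm.

\subsection{Close-end and Open-end Monitoring}
We observe $\bm V_1,\dots,\bm V_m$ before monitoring starts. Under $H_0$, the process continues to follow the same stationary model. Under $H_a$, it does so up to an unknown time $k^*\ge m$ and then changes.

Differences of CDFs are measured by a seminorm
\[
\Nn(f)=\sup_{\nu\in\mathcal M}\Big|\int f\,d\nu\Big|,
\]
where $\mathcal M$ is a countable family of signed measures on $[0,1]^d$ with uniformly bounded total variation. Point masses at rational points give the Kolmogorov--Smirnov norm $|f|_\infty=\sup_x|f(x)|$. Other choices give the Cram\'er--von Mises norm and the square root of the quadratic form in \cite{la}. Put
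\[
H(\nu)=\int\B(1,x)\,\nu(dx),\qquad \theta_r=\frac{\|M_H\|_r}{\|\zeta\|_r}.
\]

\begin{assumption}
\label{as:training}
The first $m$ observations follow the stationary model, and $H$ is not identically zero.
\end{assumption}

Let $\Delta=\{(u,s):1\le u<s<\infty\}$. A weight is any function $\rho$ on $\Delta$, not identically zero, such that
\begin{equation}
\label{eq:weight}
0\le\rho(u,s)\le C(s-u)^{-\gamma}s^{\gamma-1}\quad\text{for some }C<\infty\text{ and }\gamma\in[0,1/2).
\end{equation}
The weight of \cite{la} is of this kind, with $\rho=0$ unless $u=1$ and $s\le N+1$. Condition (\ref{eq:weight}) also allows an infinite horizon, moving sums, and weighted scans over $u$ of the type studied in \cite{kd}.

\subsection{The Test Statistic and Its Scale}
For $m\le j<k$, define
\[
D_m(j,k)=\frac{k-j}{\sqrt m}\big(\hat F_{(j+1):k}-\hat F_{1:m}\big).
\]
By Theorem \ref{thm:main}, the only feature of the dependence that we need to know is the number $\theta_r$. We estimate it from nonoverlapping blocks, as is done for variances in \cite{carlstein}. Choose $b=b_m\to\infty$ with $n_b=\lfloor m/b\rfloor\to\infty$, and set
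\[
\hat\theta_r=\frac1{\|\zeta\|_r}\Big\{\frac1{n_b}\sum_{i=1}^{n_b}\Big[\sqrt b\;\Nn\big(\hat F_{((i-1)b+1):ib}-\hat F_{1:m}\big)\Big]^r\Big\}^{1/r}.
\]
Let $B$ be a real standard Brownian motion, and put
\begin{equation}
\label{eq:G}
G(u,s)=\rho(u,s)\{B(s)-B(u)-(s-u)B(1)\},\qquad c=\frac{\|M_G\|_p}{\kappa_{\alpha,p}} .
\end{equation}
The constant $c$ depends only on $\rho$, $\alpha$ and $p$. It is the same for all models, all dimensions $d$ and all seminorms $\Nn$. The alarm time is
\[
\hat k_m=\inf\Big\{k>m:\ \max_{m\le j<k}\rho\Big(\frac jm,\frac km\Big)\Nn(D_m(j,k))>c\,\hat\theta_r\Big\}.
\]

\subsection{Asymptotic Size}
\begin{theorem}
\label{thm:size}
Let $0<\alpha<1/2$ and $1\le r\le p<\infty$. Under Assumptions \ref{as:ergodic} and \ref{as:training}, $\hat\theta_r\to\theta_r$ in probability. If also $H_0$ holds, then
\[
\limsup_{m\to\infty}P(\hat k_m<\infty)\le\alpha .
\]
\end{theorem}

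See Appendix 3 for the proof.

\begin{remark}
\label{rem:best}
For $\Nn(f)=|f(x_0)|$, the Gaussian limit divided by $\theta_r$ has the law of $M_G$. So no constant below the $(1-\alpha)$ quantile of $M_G$ can be valid for all seminorms. For a particular seminorm the monitor is in general conservative. Since $\theta_r$ is nonincreasing in $r$, the choice $r=p$ gives the lowest limiting threshold, while $r=1$ and $r=2$ involve moments that are easier to estimate.
\end{remark}

\section{Power and Detection Delay}
\label{sec:power}
We allow both the time and the size of the change to depend on $m$.

\begin{assumption}
\label{as:power}
There is a CDF $F'$, possibly depending on $m$, such that $\sqrt n\,|\hat F_{(k^*+1):(k^*+n)}-F'|_\infty=O_p(1)$ for every sequence $n=n_m\ge1$.
\end{assumption}

This holds if the process switches at time $k^*$ to another fixed model that satisfies Assumption \ref{as:ergodic}, with $F'$ the new stationary CDF of $\bm V_t$. We verify this in Appendix 4, which also contains the proof of the next result.

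\begin{theorem}
\label{thm:power}
Under $H_a$ and Assumptions \ref{as:ergodic}--\ref{as:power}, let $j=j_m$ and $k=k_m$ satisfy $m\le j\le k^*<k$ and
\[
\rho\Big(\frac jm,\frac km\Big)\frac{k-k^*}{\sqrt m}\,\Nn(F'-F_0)\to\infty .
\]
Then $P(\hat k_m\le k)\to1$.
\end{theorem}

Take the Kolmogorov--Smirnov norm. With the weight of \cite{la} and $k^*=\lfloor ms^*\rfloor$, $s^*<N+1$, the power tends to one whenever $\sqrt m\,|F'-F_0|_\infty\to\infty$. There is no condition on where the two CDFs differ. With $\rho(u,s)=(s-u)^{-\gamma}s^{\gamma-1}$, $k^*=O(m)$ and a fixed $F'\ne F_0$, the choice $j=k^*$ gives
\[
(\hat k_m-k^*)_+=O_p\big(m^{(1-2\gamma)/(2-2\gamma)}\big).
\]

The marginal of $X_t$ alone does not reveal every change. For example, suppose that the exogenous coefficients vanish and that a single autoregressive coefficient moves from lag one to lag two. The new process consists of two interleaved copies of the old one, so it has the same marginal. This is remedied by taking $\bm V_t=\bm Y_t$, which leaves $c$ unchanged. A stationary Markov process of order $l$ is determined by the law of $l+1$ consecutive states. Hence $F'\ne F_0$ for any two models of order at most $l$ with different stationary laws, whether they differ in the coefficients, the dispersion, the link or the exogenous process.

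\section{Application to Kolmogorov--Smirnov Thresholds}
\label{sec:application}
We first take the unweighted chart, $\rho(1,s)=1/s$ for $s\le N+1$ and $\rho=0$ elsewhere. By a time change, $M_G$ has the law of $\sqrt{N/(N+1)}\sup_{0\le t\le1}|B(t)|$. L\'evy's inequality gives $\E\sup_{t\le1}|B(t)|^p\le2\E|\zeta|^p$. Table \ref{tab:c} lists the resulting constants, using the bounds on $\kappa_{\alpha,p}$ from Appendix 5. Each is less than $4\%$ above the lower limit in Remark \ref{rem:best}.

\begin{table}[!h]
\centering
\caption{Constants for the unweighted chart, to be multiplied by $\sqrt{N/(N+1)}$.}
\begin{tabular}{l|rrrr}
\hline
$\alpha$ & 0.1 & 0.05 & 0.025 & 0.01\\ \hline
Exponent $p$ & 4 & 6 & 7 & 8\\
Constant valid for every seminorm & 2.03 & 2.29 & 2.54 & 2.84\\
Quantile of $\sup_{t\le1}|B(t)|$ & 1.96 & 2.24 & 2.50 & 2.81\\ \hline
\end{tabular}
\label{tab:c}
\end{table}

For this particular chart the limit has independent increments, so L\'evy's inequality could also be applied to it directly. That is no longer true for the Brownian bridge, which arises in retrospective tests. If $G$ is a Brownian bridge, Kolmogorov's series gives $\E M_G^8=7\pi^4/240$, and $\kappa_{0.05,8}\ge0.827$ gives $\|M_G\|_8/\kappa_{0.05,8}<1.38$. By Theorem \ref{thm:main} with $r=2$ and Lemma \ref{lem:tail}, a nonzero Brownian motion $\B$ in any separable Banach space satisfies
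\[
P\Big(\sup_{0\le s\le1}\|\B(s)-s\B(1)\|\ge1.38\,\big(\E\|\B(1)\|^2\big)^{1/2}\Big)\le0.05 .
\]
On the real line the exact constant is $1.358$.

For independent scalar data, $H$ is also a Brownian bridge, and $Z$ is the Brownian pillow studied in \cite{kp}. The choice $p=r=8$ bounds the upper $5\%$ point of $M_Z$ by $0.88$. Combining (\ref{eq:chevet}) with the Gaussian isoperimetric inequality gives $\sqrt{\pi/2}\log2+1.645/4\approx1.28$. All of these values concern the Gaussian limits. We have not studied the finite-sample size of the monitor.

\newpage
\section*{Appendix}
\subsection*{Appendix 1. Proof of Theorem \ref{thm:main}}
The notation introduced here is local to this appendix. The equality statement is immediate: if $H(x)=v_x\zeta$, then $Z$ has the law of $\{v_xG(s)\}$.

\medskip\noindent\textbf{Step 1: reduction to an extremal problem.}
By monotone convergence we may assume that $G$ has $n$ coordinates and $H$ has $k$ coordinates. By continuity in $r$ we may assume $r<p$. Fix an even integer $q\ge p$, and let $|\cdot|_q$ be the $\ell^q$ norm of the entries of a vector or matrix.

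Let $\Xi$ be a $k\times n$ matrix whose rows are independent copies of $G$, and let $\xi$ be standard normal in $\R^k$. If $LL^T$ is the covariance matrix of $H$, then $L\xi$ has the law of $H$ and $L\Xi$ has the law of $Z$. We show that every nonzero $k\times k$ matrix $L$ satisfies
\begin{equation}
\label{eq:R}
R(L):=\frac{(\E|L\Xi|_q^p)^{1/p}}{(\E|L\xi|_q^r)^{1/r}}\le\frac{(\E|G|_q^p)^{1/p}}{\|\zeta\|_r}.
\end{equation}
Letting $q\to\infty$ then proves the theorem.

The function $R$ is continuous and invariant under scaling, so it attains its maximum at some $L_*$. Let $d$ be the rank of $L_*$. For orthogonal $Q$, the laws of $Q\Xi$ and $Q\xi$ are those of $\Xi$ and $\xi$, so $R(LQ)=R(L)$. We may therefore take $L_*=(V,0)$, where $V$ is a $k\times d$ matrix of rank $d$. If $d=1$, then $|V|_q$ factors out of the numerator and the denominator, and $R(L_*)$ equals the right side of (\ref{eq:R}). It remains to show that $d\ge2$ is impossible.

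\medskip\noindent\textbf{Step 2: a differential inequality.}
Suppose $d\ge2$. The polynomial $h(y)=|Vy|_q^q$ is positive on $\R^d\setminus\{0\}$. Euler's identity and H\"older's inequality give
\[
\langle\nabla h(y),y\rangle=qh(y),\qquad|\langle\nabla h(y),y'\rangle|\le q\,h(y)^{1-1/q}h(y')^{1/q}.
\]
Hence
\begin{equation}
\label{eq:Lambda}
\Lambda(y,y'):=q^2h(y)h(y')-\langle\nabla h(y),y'\rangle\langle\nabla h(y'),y\rangle\ge0 .
\end{equation}
The inequality is strict if $y\neq0$ and $y'$ is a nonzero vector orthogonal to $\nabla h(y)$. Such pairs exist because $d\ge2$, so $\Lambda>0$ on a nonempty open set.

For a smooth function $u$ of a $d\times d$ matrix $T$, define
\[
\mathcal Cu=\sum_{i,j=1}^d\frac{\partial^2u}{\partial T_{ij}\,\partial T_{ji}}\Big|_{T=I}.
\]
This is the second-order part of the Casimir operator of the general linear group. Let
\[
f(y_1,\dots,y_n)=\Big(\sum_{s=1}^nh(y_s)\Big)^{p/q},\qquad y_s\in\R^d .
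\]
Away from the origin, $f$ is smooth and homogeneous of degree $p$. Write $f_{si,s'j}$ for its second derivative in the coordinates $y_{s,i}$ and $y_{s',j}$. The chain rule and Euler's identity give
\[
\mathcal C\big[f(Ty_1,\dots,Ty_n)\big]=\sum_{s,s',i,j}f_{si,s'j}\;y_{s,j}\,y_{s',i},\qquad
p(p-1)f=\sum_{s,s',i,j}f_{si,s'j}\;y_{s,i}\,y_{s',j}.
\]
The terms with $s=s'$ agree in the two sums. For $s\ne s'$,
\[
f_{si,s'j}=-\omega\,\partial_ih(y_s)\,\partial_jh(y_{s'}),\qquad
\omega=\frac pq\Big(1-\frac pq\Big)\Big(\sum_sh(y_s)\Big)^{p/q-2}\ge0 .
\]
Subtracting the two sums and using (\ref{eq:Lambda}), we obtain
\begin{equation}
\label{eq:casimir}
\mathcal C\big[f(Ty_1,\dots,Ty_n)\big]-p(p-1)f=\omega\sum_{s\ne s'}\Lambda(y_s,y_{s'})\ge0 .
\end{equation}
For $n=1$ this is an equality, for any exponent. That case is a contracted form of John's equations \cite{john}. The sign of the mixed derivatives plays the same role here as in Slepian's lemma.

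Now let $y_1,\dots,y_n$ be the columns of the first $d$ rows of $\Xi$, and let $\eta$ consist of the first $d$ entries of $\xi$. Put
\[
A(T)=\E f(Ty_1,\dots,Ty_n),\qquad A_0(T)=\E\,h(T\eta)^{r/q}.
\]
For $T$ near $I$, homogeneity bounds the first and second $T$-derivatives of the integrands by constant multiples of $|\Xi|_q^p$ and $|\xi|_q^r$. So $A$ and $A_0$ are twice continuously differentiable there, and we may differentiate under the expectation. Both functions are positive. By (\ref{eq:casimir}),
\begin{equation}
\label{eq:AA}
\mathcal CA\ge p(p-1)A(I),\qquad \mathcal CA_0=r(r-1)A_0(I).
\end{equation}

\medskip\noindent\textbf{Step 3: the first-order condition gives $\mathcal Cw>0$.}
Let $u=p^{-1}\log A$, $u_0=r^{-1}\log A_0$ and $w=u-u_0$. Then $w(T)=\log R((VT,0))$ is maximal at $T=I$. So $u$ and $u_0$ have the same matrix $\Pi$ of first derivatives at $I$. From (\ref{eq:AA}),
\[
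\mathcal Cu=\frac{\mathcal CA}{pA(I)}-p\tr\Pi^2\ge p-1-p\tr\Pi^2,\qquad
\mathcal Cu_0=r-1-r\tr\Pi^2 .
\]
Therefore $\mathcal Cw\ge(p-r)(1-\tr\Pi^2)$. Computing $\Pi$ from $u_0$ gives
\[
\Pi_{ij}=\frac{\E[h(\eta)^{r/q-1}\,\partial_ih(\eta)\,\eta_j]}{qA_0(I)} .
\]
With an independent copy $\eta'$ of $\eta$, it follows that
\[
1-\tr\Pi^2=\frac{\E\big[\{h(\eta)h(\eta')\}^{r/q-1}\Lambda(\eta,\eta')\big]}{q^2A_0(I)^2}>0 .
\]
Since $r<p$, we conclude that $\mathcal Cw>0$.

\medskip\noindent\textbf{Step 4: the second-order condition gives $\mathcal Cw\le0$.}
Let $E_{ij}$ be the matrix units. Write $w'[K]$ and $w''[K]$ for the first and second derivatives of $t\mapsto w(I+tK)$ at zero. Then
\[
\mathcal Cw=\sum_iw''[E_{ii}]+\frac12\sum_{i<j}\big(w''[E_{ij}+E_{ji}]-w''[E_{ij}-E_{ji}]\big).
\]
At the maximum, $w'[K]=0$ and $w''[K]\le0$ for every $K$. If $K$ is antisymmetric, then $e^{tK}$ is orthogonal, so $w(e^{tK})$ is constant. Differentiating twice gives $w''[K]=-w'[K^2]=0$. Hence $\mathcal Cw\le0$, which contradicts Step 3. Thus $d=1$, and (\ref{eq:R}) holds. \qed

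\subsection*{Appendix 2. Proof of Lemma \ref{lem:tail}}
The function $\lambda\mapsto\E(1+\lambda(\zeta-a))_+^p$ is positive and continuous, and tends to infinity. At zero it has value $1$ and derivative $-pa<0$. So the minimum is attained and $0<\kappa_{\alpha,p}<1$.

Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski combinations of convex sets. For a finite index set, it follows that $y\mapsto\Phi^{-1}(P(M_G\le y))$ is a concave increasing map of $(0,\infty)$ onto $\R$. Its inverse $\psi$ is convex and increasing, and $M_G$ has the law of $\psi(\zeta)$. For a countable index set, the functions $\psi$ of increasing finite subsets increase to a finite, convex, nondecreasing function with the same property.

Suppose that $y>0$ and $P(M_G\ge y)>\alpha$. Then $\psi(a')\ge y$ for some $a'\in(0,a)$. A supporting line at $a'$ gives a $\lambda\ge0$ with $\psi(t)\ge y(1+\lambda(t-a'))_+$ for all $t$. Hence
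\[
\|M_G\|_p\ge y\,\big\|(1+\lambda(\zeta-a'))_+\big\|_p>y\,\kappa_{\alpha,p}.
\]
The last inequality is strict because $a'<a$ if $\lambda>0$, and because $\kappa_{\alpha,p}<1$ if $\lambda=0$. So $y$ cannot equal $\|M_G\|_p/\kappa_{\alpha,p}$. \qed

\subsection*{Appendix 3. Proof of Theorem \ref{thm:size}}
Throughout, $C$ denotes constants that do not depend on $m$. Note that $\Nn(f)\le C|f|_\infty$.

\medskip\noindent\textbf{Step 1: moments.}
We use the concentration inequality of \cite{dg}. For a stationary, irreducible, aperiodic and geometrically ergodic Markov chain, there is a constant $C$ with the following property. If a function $K$ of $n$ consecutive states changes by at most one when a single state is changed, then $P(|K-\E K|>y\sqrt n)\le2e^{-y^2/C}$.

This applies to $K_n=n|\hat F_{1:n}-F_0|_\infty$. By Proposition \ref{prop:bucher}, $K_n/\sqrt n$ is tight, which forces $\E K_n=O(\sqrt n)$. Consequently,
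\begin{equation}
\label{eq:moments}
\E K_n^q\le C_qn^{q/2}\qquad\text{for all }q\ge1\text{ and }n\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 2: the scale estimator.}
Let $U_i=\sqrt b\,\Nn(\hat F_{((i-1)b+1):ib}-F_0)$. By Proposition \ref{prop:bucher}, $U_1$ converges in law to $M_H$, and (\ref{eq:moments}) gives $\E U_1^r\to\E M_H^r$. The fourth moments of $U_i^r$ are bounded, so Davydov's covariance inequality and exponential mixing show that $n_b^{-1}\sum_iU_i^r$ has variance $O(1/n_b)$. Replacing $F_0$ by $\hat F_{1:m}$ changes each $U_i$ by at most $\sqrt b\,\Nn(\hat F_{1:m}-F_0)=o_p(1)$. Minkowski's inequality now gives $\hat\theta_r\to\theta_r$ in probability.

\medskip\noindent\textbf{Step 3: the detector.}
Let $\B_m(k/m)=km^{-1/2}(\hat F_{1:k}-F_0)$ and $\B_m(0)=0$, and interpolate linearly in time. For a path $f$ whose values are functions of $x$, define
\[
J(f)=\sup_{(u,s)\in\Delta}\rho(u,s)\,\Nn\big(f(s)-f(u)-(s-u)f(1)\big).
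\]
For continuous paths the supremum can be restricted to a fixed countable set, obtained from a countable dense subset of the graph of $\rho$. At $(u,s)=(j/m,k/m)$ and $f=\B_m$, the argument of $\Nn$ is $D_m(j,k)$. So $\hat k_m<\infty$ implies $J(\B_m)>c\,\hat\theta_r$.

We claim that $J(\B_m)$ converges in law to $J(\B)$. For $0<\epsilon<1$, let $\Delta_\epsilon=\{(u,s)\in\Delta:s-u\ge\epsilon,\ s\le1/\epsilon\}$. Define $J_\epsilon$ like $J$, but with $f(s)-f(u)$ replaced by zero outside $\Delta_\epsilon$. By (\ref{eq:weight}), $\rho$ is bounded on $\Delta_\epsilon$ and $(s-u)\rho$ is bounded on $\Delta$. So $J_\epsilon$ is Lipschitz for the uniform norm on $[0,1/\epsilon]\times[0,1]^d$. Interpolation changes the process by at most $m^{-1/2}$, and Proposition \ref{prop:bucher} gives $J_\epsilon(\B_m)\to J_\epsilon(\B)$ in law.

Let $f$ be $\B_m$ or $\B$. Then $\E|f(s)-f(u)|_\infty^q\le C_q(s-u)^{q/2}$ for all $q\ge1$. For $\B_m$ this follows from (\ref{eq:moments}) and stationarity, and for $\B$ from scaling. Fix $\gamma'\in(\gamma,1/2)$. Kolmogorov's continuity criterion, rescaled to $[0,2^i]$, gives random variables $L_i$ with $\E L_i\le C$ such that
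\[
|f(s)-f(u)|_\infty\le2^{i(1/2-\gamma')}(s-u)^{\gamma'}L_i,\qquad0\le u<s\le2^i .
\]
For $2^{i-1}<s\le2^i$, (\ref{eq:weight}) then yields
\[
\rho(u,s)\,\Nn(f(s)-f(u))\le C\,2^{-i/2}\Big(\frac{s-u}{s}\Big)^{\gamma'-\gamma}L_i .
\]
Outside $\Delta_\epsilon$, either $(s-u)/s<\epsilon$ or $2^i>1/\epsilon$. Summing over $i\ge1$ gives
\[
\E|J(f)-J_\epsilon(f)|\le C(\epsilon^{\gamma'-\gamma}+\epsilon^{1/2}),
\]
uniformly in $m$. This proves the claim. The same estimate for the real Brownian motion $B$ shows that the process $G$ in (\ref{eq:G}) is bounded.

\medskip\noindent\textbf{Step 4: conclusion.}
We have $J(\B)=M_Z$, where
\[
Z((u,s),\nu)=\rho(u,s)\int\{\B(s,x)-\B(u,x)-(s-u)\B(1,x)\}\,\nu(dx).
\]
By the covariance formula in Proposition \ref{prop:bucher}, $Z$, $G$ and $H$ satisfy (\ref{eq:product}). Theorem \ref{thm:main} gives $c\,\theta_r\ge\|M_Z\|_p/\kappa_{\alpha,p}$. By Steps 2 and 3, the portmanteau theorem and Lemma \ref{lem:tail},
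\[
\limsup_{m\to\infty}P(\hat k_m<\infty)\le P(M_Z\ge c\,\theta_r)\le\alpha .
\]
This completes the proof. \qed

\subsection*{Appendix 4. Proof of Theorem \ref{thm:power}}
Write $u=j/m$ and $s=k/m$. We have
\begin{align*}
D_m(j,k)-\frac{k-k^*}{\sqrt m}(F'-F_0)
={}&\frac{k^*-j}{\sqrt m}(\hat F_{(j+1):k^*}-F_0)+\frac{k-k^*}{\sqrt m}(\hat F_{(k^*+1):k}-F')\\
&-\frac{k-j}{\sqrt m}(\hat F_{1:m}-F_0),
\end{align*}
where the first term on the right is zero if $j=k^*$. By (\ref{eq:moments}) and Assumption \ref{as:power}, the right side has uniform norm $O_p(\sqrt{s-u}+(s-u))$. By (\ref{eq:weight}), both $\rho\sqrt{s-u}$ and $(s-u)\rho$ are bounded on $\Delta$. Therefore
\[
\rho(u,s)\,\Nn(D_m(j,k))\ge\rho(u,s)\frac{k-k^*}{\sqrt m}\,\Nn(F'-F_0)-O_p(1),
\]
which tends to infinity in probability. Since $c\,\hat\theta_r=O_p(1)$, the theorem follows.

Finally, suppose that the process switches to a fixed model satisfying Assumption \ref{as:ergodic}. A uniformly ergodic chain can be coupled with its stationary version so that the expected coupling time is bounded over all initial laws. The sums of indicators for the two versions thus differ by $O_p(1)$, uniformly in $n$ and $x$. Applying (\ref{eq:moments}) to the stationary version gives Assumption \ref{as:power}. \qed

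\subsection*{Appendix 5. Computation of the Constants}
For $\beta\in\R$, let $I_0=\Phi(\beta)$ and $I_j=\E(\zeta+\beta)_+^j$ for $j\ge1$. Integration by parts gives
\[
I_1=\beta\Phi(\beta)+\Phi'(\beta),\qquad I_j=\beta I_{j-1}+(j-1)I_{j-2}\quad(j\ge2).
\]
For an integer $p\ge2$, the variable $U=(\zeta+\beta)_+^{p-1}$ has $\E\zeta U=(p-1)I_{p-2}$. Suppose that $(p-1)I_{p-2}\ge aI_{p-1}$. Then, for every $\lambda\ge0$, H\"older's inequality gives
\[
I_{p-1}\le\E\big[(1+\lambda(\zeta-a))U\big]\le\big\|(1+\lambda(\zeta-a))_+\big\|_p\,I_p^{1-1/p}.
\]
Hence $\kappa_{\alpha,p}\ge I_{p-1}/I_p^{1-1/p}$. Each row of Table \ref{tab:kappa} satisfies the condition.

\begin{table}[!h]
\centering
\caption{Lower bounds for $\kappa_{\alpha,p}$.}
\begin{tabular}{llll|rrr|r}
\hline
$\alpha$ & $a$ & $p$ & $\beta$ & $I_{p-2}$ & $I_{p-1}$ & $I_p$ & Bound\\ \hline
0.1 & 1.28155 & 4 & 1.34 & 2.76148 & 6.46396 & 16.9461 & 0.773\\
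0.05 & 1.64485 & 6 & 1.60 & 24.8901 & 75.4813 & 245.220 & 0.770\\
0.025 & 1.95996 & 7 & 1.30 & 45.2761 & 138.549 & 451.771 & 0.734\\
0.01 & 2.32635 & 8 & 0.87 & 57.4261 & 172.773 & 552.295 & 0.688\\
0.05 & 1.64485 & 8 & 2.78 & 1720.30 & 7318.01 & 32386.2 & 0.827\\ \hline
\end{tabular}
\label{tab:kappa}
\end{table}

\newpage
\end{document}
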